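# Size bounds for linear relaxations of a constrained quadratic 0-1 problem on a path

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Faye and Trinh minimize a quadratic pseudo-Boolean function under the constraint $\sum x_i=k$ with a linear model having one variable per pair of indices. They suggest that the initial variables alone might suit sparse instances better. We determine what can be saved for the bipartition of a path with $n$ nodes, for $n$ large and $3\le k\le n/2$, when one linear relaxation must serve all non-negative edge costs. In the initial variables, the least number of inequalities giving a finite integrality gap is $2^{\Theta(k+n/d)}$, where $d$ is the least positive integer not dividing $k$. With arbitrary additional variables, the least number giving any prescribed constant gap is $\Theta(nk)$. Finally, for large $n=2k$, the model with all pairs can return the bound zero on a path of positive optimum, even with all the Boros-Hammer inequalities and all the valid inequalities on a small constant fraction of the nodes.

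**Key words:** Boolean quadric polytope, bipartition, integrality gap, extended formulation, subset sum.

## 1. Introduction and notations.

Given a graph with $n$ nodes and non-negative edge costs $c_{ij}$, the bipartition problem asks for a set of $k$ nodes whose cut has minimum cost:

$$\mathrm{Min}\Big\{\sum_{ij}c_{ij}(x_i+x_j-2x_ix_j):\ x\in\{0,1\}^n,\ \sum_i x_i=k\Big\}.$$

A.Faye and Q.Trinh [9] replace every product $x_ix_j$ by a variable $y_{ij}$, whether or not $ij$ is an edge, and give four families of facets of the resulting polytope $QP_{n,k}$. In their experiments, grid graphs call for facets with many variables, and poor bounds tend to occur on sparse objective functions. They suggest using, for such functions, polytopes in the initial variables only [9, section 6.2].

We examine how far either model can go when the graph is a path. Without the cardinality constraint, four inequalities per edge then describe the polytope (M.Padberg [15]). With the constraint, we obtain the following results for large $n$. Each relaxation is fixed before the costs are known.

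- In the initial variables, for $3\le k\le n/2$, a finite gap requires $2^{\Theta(k+n/d)}$ inequalities, and this many suffice. Here $d$ is the least non-divisor of $k$ (Theorem.3.1).
- With any additional variables, for $2\le k\le n/2$, every constant gap requires $\Omega(nk)$ inequalities. An exact formulation has size $O(nk)$ (Theorem.4.1).
- For $n=2k$, the four families of [9] and all the valid inequalities on at most $\varepsilon n$ nodes leave an infinite gap, for some absolute $\varepsilon>0$ (Theorem.5.1).

Sparse polytopes with the constraint $\sum x_i\le k$ were studied by A.Mehrotra [13]. W.Ben-Ameur [3] bounds the distance from the cardinality-constrained Boolean quadric polytope to its lift-and-project approximations. Lower bounds on formulations with additional variables begin with M.Yannakakis [20] and were extended to relaxations in [5, 6]. Recently N.Pelleriti and S.Pokutta obtained exponential bounds for stable sets in some bounded-degree graphs [16], and a near-cubic bound for spanning trees [17]. These results do not cover the path. To our knowledge, no superlinear bound was known for its formulations with additional variables, even exact ones.

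The following notations are used throughout.

- $N=\{1,\dots,n\}$ is the node set of the path. The edge $p$, for $1\le p\le n-1$, joins $p$ and $p+1$.
- The *initial variables* are the $x_i$ and the $y_{p,p+1}$. We put $u_p=x_p+x_{p+1}-2y_{p,p+1}$.
- For $U\subseteq N$, $z(U)$ is the point where $x$ is the incidence vector of $U$ and $y_{p,p+1}=x_px_{p+1}$. At this point $u$ is the incidence vector of the cut $\delta(U)$.
- $PP_{n,k}=Conv\{z(U):|U|=k\}$ and $opt(c)=\mathrm{Min}\{c(\delta(U)):|U|=k\}$.
- The *pieces* of an edge set $X$ are the components of the path after deletion of $X$. The set $X$ is *infeasible* if no union of pieces has exactly $k$ nodes.
- $d=d(k)$ is the least positive integer which does not divide $k$.

Section 2 collects the tools. Sections 3 and 4 treat relaxations without and with additional variables. Section 5 returns to $QP_{n,k}$ and to grids.

## 2. General results.

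**a) Relaxations.**
A *relaxation* is a polyhedron $Q$, in the initial variables and possibly others, whose projection on the initial variables contains $PP_{n,k}$. Its *size* is its number of inequalities; equations are not counted. It has *gap at most* $\rho$ if $c\cdot u\ge opt(c)/\rho$ on $Q$ for every $c\ge0$. It has a *finite gap* if this holds for some $\rho$.

By the Farkas lemma, an affine function which is non-negative on $Q$ coincides on $Q$ with a non-negative combination of the constant 1 and the slacks of the inequalities.

**b) Complement operation [9].**
The affine bijection $x_i\mapsto1-x_i$, $y_{ij}\mapsto1-x_i-x_j+y_{ij}$ maps $PP_{n,k}$ onto $PP_{n,n-k}$ and preserves $u$. So $k$ and $n-k$ can be exchanged without changing sizes or gaps.

**c) The least non-divisor.**
We have $\mathrm{lcm}(1,\dots,r)\ge2^{r-1}$ (see [14]). Hence $d\le2+\log_2k$.

**d) Entropy [7].**
The entropy of a random vector is at most the sum of the entropies of its coordinates. By Pinsker's inequality, a distribution on $r$ values which gives one of them the probability $1/r-\varepsilon$ has entropy at most $\ln r-2\varepsilon^2$.

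**e) The torus.**
Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(\theta)=\exp(2\pi i\theta)$, and let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. An integer matrix with linearly independent rows maps a uniform point of a torus to a uniform point. The coordinates of the image are therefore independent.

## 3. Relaxations in the initial variables.

### 3.1. The number of infeasible sets.

N.Alon and G.Freiman [1] showed that the least non-divisor governs the largest sets of distinct integers avoiding a subset sum. Here it governs a count of ordered partitions.

**Proposition.3.1.** For $3\le k\le n$, the number of infeasible sets is $2^{O(k+n/d)}$.

**Proof.** If $k$ is below an absolute constant, so is $d$, and the bound $2^n$ suffices. So let $k$ be large, put $\ell=\lfloor k^{1/4}\rfloor$, and let $X$ be infeasible. We first show:

$(*)$ *For some integer $g$ with $d\le g\le k$, the pieces whose size is at most $\ell$ and is not a multiple of $g$ cover at most $4k$ nodes.*

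Call a size $a\le\ell$ *frequent* if at least $2\ell^2$ pieces have this size. The pieces of the other sizes $a\le\ell$ cover at most $2\ell^4\le2k$ nodes. If the pieces of frequent sizes cover at most $2k$ nodes, take $g=d$. Otherwise let $g$ be the gcd of the frequent sizes. It remains to prove that $g$ does not divide $k$.

Suppose that it does. For each frequent size, select $\ell^2$ pieces and reserve $\ell^2$ others. The selection and the reserve each cover at most $\ell^4\le k$ nodes. The unreserved pieces of frequent sizes thus cover at least $k$ nodes. Adding them one at a time, enlarge the selection until it covers $k-\Delta$ nodes with $0\le\Delta<\ell$.

As $g$ divides $\Delta$, we have $\Delta=\sum\mu_aa$, where $a$ runs over the frequent sizes and the $\mu_a$ are integers. Fix one frequent size $a_0$. We can assume $0\le\mu_a<a_0$ for $a\ne a_0$, and then $|\mu_{a_0}|\le\ell^2$. For each $a$, add $\mu_a$ reserved pieces or remove $-\mu_a$ selected pieces, according to the sign. The result has $k$ nodes, a contradiction. This proves $(*)$.

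Now fix $g$ and put $\xi=4^{-1/d}$. Consider the sequences of labelled positive integers with sum $n$, with three possible labels:

- *large*, allowed for $a>\ell$, with weight $\xi^a$;
- *regular*, allowed when $g$ divides $a$, with weight $\xi^a$;
- *irregular*, always allowed, with weight $4^{-a}$.

Summed over $a$, the regular and the irregular weights each total at most $1/3$. The large weights total at most $2d\,4^{-\ell/d}$, which is at most $1/3$ for large $k$ by 2.c. Give a sequence the product of the weights of its terms. By induction on $n$, the sequences with sum $n$ have total weight at most 1.

If $X$ satisfies $(*)$ with $g$, its sequence of piece sizes has a labelling of weight at least $\xi^n4^{-4k}$. This sequence determines $X$. Summing over $g$, there are at most $k\,4^{4k+n/d}$ infeasible sets. ∎

### 3.2. Points which must be cut off.

We construct many points of cost zero, of which a valid inequality cuts off only a small fraction. This is an averaged form of the hiding set argument of V.Kaibel and S.Weltge [11].

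Let $t\ge3$, $g\ge1$ and $m\ge t$ be integers. Let $X_0$ be an edge set having a piece $Z$ of $4tgm$ nodes. Divide $Z$ into $m$ consecutive blocks, and each block into $4t$ consecutive cells of $g$ nodes. In the block $j$ define the following intervals:

- $I_j^i$, for $1\le i\le t-1$, is the union of the cells $t+1+i,\dots,2t-1+i$;
- $L_j^i=I_j^i\cup I_j^{i+1}$, for $1\le i\le t-2$;
- $S_j$ is the cell $2t$.

Their sizes are $(t-1)g$, $tg$ and $g$ respectively.

At the point $z(\{a,\dots,b\})$ we have $x_p=1_{p\ge a}-1_{p>b}$ and $y_{p,p+1}=1_{p\ge a}-1_{p\ge b}$. A sum of such points therefore depends only on the list of left ends and the list of right ends. Hence

$$\sum_{i=1}^{t-1}z(I_j^i)=z(S_j)+\sum_{i=1}^{t-2}z(L_j^i).\qquad(1)$$

For $\sigma\in\{1,\dots,t-1\}^m$, let $X_\sigma=X_0\cup\bigcup_j\delta(I_j^{\sigma_j})$. Its pieces inside $Z$ have either $t-1$ cells or more than $t$ cells. Thus:

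$(**)$ *A union of pieces of $X_\sigma$ inside $Z$ has a size divisible by $g$. If this size is at most $tg$, it is $0$ or $(t-1)g$.*

**Lemma.3.1.** Suppose that every $X_\sigma$ is infeasible, and that some union $H$ of pieces of $X_0$ other than $Z$ has $k-tg$ nodes. Then a relaxation $Q$ in the initial variables with a finite gap has size at least $\exp(2m/t^4)$.

**Proof.** For probability distributions $\pi_1,\dots,\pi_m$ on $\{1,\dots,t-1\}$, put

$$z_\pi=z(H)+\frac{t}{(t-1)m}\sum_{j,i}\pi_j(i)\,z(I_j^i).$$

We claim that

$$\sum_j\min_i\pi_j(i)\ge m/t\ \Longrightarrow\ z_\pi\in PP_{n,k}.\qquad(2)$$

Choose $0\le\lambda_j\le\min_i\pi_j(i)$ with $\sum\lambda_j=m/t$, and apply (1) with the multiplier $\lambda_j$ in each block. In the double sum, the intervals of types $L$, $S$ and $I$ now have total weights $(t-2)m/t$, $m/t$ and $m/t$.

In one block, the types $S$ and $I$ together weigh at most $1\le m/t$. By Hall's condition, the weight of type $S$ can be matched with the weight of type $I$ so that matched intervals lie in different blocks. The map $z$ is additive on disjoint sets which are joined by no edge. So $z_\pi$ is a convex combination of points $z(H\cup L_j^i)$ and $z(H\cup S_j\cup I_{j'}^i)$ with $j\ne j'$. All these sets have $k$ nodes, which proves (2).

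Write $z_\sigma$ for $z_\pi$ when each $\pi_j$ is concentrated on $\sigma_j$. At this point $u_p=0$ for all $p\notin X_\sigma$. Give the cost 0 to the edges of $X_\sigma$ and the cost 1 to the others. Then $opt(c)\ge1$, so $z_\sigma\notin Q$.

The map $\pi\mapsto z_\pi$ is affine, and (2) applies to every $\pi$ near the uniform one. So $z_\sigma$ lies in $Aff(PP_{n,k})$ and satisfies the equations of $Q$. It must violate an inequality.

Fix an inequality of $Q$, and suppose that the set $\Sigma$ of the $\sigma$ for which $z_\sigma$ violates it is non-empty. Let $\pi_j$ be the marginals of the uniform distribution on $\Sigma$. The average $z_\pi$ also violates the inequality. By (2), the numbers $\varepsilon_j=\frac1{t-1}-\min_i\pi_j(i)$ have a sum greater than $\frac{m}{t(t-1)}$. Hence $\sum\varepsilon_j^2\ge m/t^4$, and 2.d gives

$$|\Sigma|\le(t-1)^m\exp(-2m/t^4).$$

The sets $\Sigma$ must cover all $(t-1)^m$ vectors $\sigma$, and the bound follows. ∎

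### 3.3. The least size.

**Theorem.3.1.** Let $n$ be larger than an absolute constant and let $3\le k\le n/2$. The least size of a relaxation of $PP_{n,k}$ in the initial variables with a finite gap is $2^{\Theta(k+n/d)}$, with absolute implied constants. The upper bound is attained with gap at most $n$.

**Proof: sufficiency.** Take the inequalities $u_p\ge0$ and, for each infeasible $X$, the valid inequality $\sum_{p\notin X}u_p\ge1$. By Proposition.3.1 and 2.c, their number is $2^{O(k+n/d)}$. If $opt(c)>0$, the set $X=\{p:c_p<opt(c)/n\}$ is infeasible, and its inequality yields $c\cdot u\ge opt(c)/n$.

**Proof: necessity.** We apply Lemma.3.1 in three situations. In each of them the pieces of $X_0$ are three consecutive intervals $H,Z,H'$, where $H$ may be empty.

1. *Suppose $k\le n/4$ and $k>3d$.* Take $t=3$, $g=d$, $m=\lfloor n/(24d)\rfloor$ and $|H|=k-3d$. Then $|H'|>k$. A union of pieces of $X_\sigma$ with $k$ nodes avoids $H'$. It contains $H$, since $d$ does not divide $k$. It thus has $3d$ nodes in $Z$, contrary to $(**)$. The size is therefore $2^{\Omega(n/d)}$.

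2. *Suppose $k\le n/4$ and $k\le3d$.* Then $k\le18$ by 2.c. Take $t=k$, $g=1$, $m=\lfloor n/(8k)\rfloor$ and $H=\emptyset$. Again $|H'|>k$, and $(**)$ shows that $X_\sigma$ is infeasible. The size is $2^{\Omega(n)}$.

3. *Suppose $k\ge100$.* By 2.b we may apply the lemma to $n-k$. Take $t=3$, and choose $g\in\{1,2\}$ with $n-2k\notin\{g,3g\}$. Take $m=\lfloor(k-1)/(12g)\rfloor$ and $|H|=n-k-3g$, so that $|H'|>3g$. In a bipartition into unions of pieces, the side containing $H$ has $3g$ or $3g-(n-2k)$ further nodes. These lie in $Z$, and $(**)$ excludes both numbers. The size is $2^{\Omega(k)}$.

For $k>n/4$, situation 3 gives $2^{\Omega(n)}$. For $k<100$, situation 1 or 2 gives $2^{\Omega(n)}$. In the remaining range we have both $2^{\Omega(k)}$ and $2^{\Omega(n/d)}$. ∎

**Remark.3.1.** The exponent is $\Theta(n)$ when $k$ is odd, and when $k=\lfloor n/2\rfloor$. It is always $\Omega(n/\log k)$. If $k\le\sqrt n$ is a multiple of $1,2,\dots,r$, with $r\ge2$, it is $O(n/r)$, whereas it is $\Theta(n)$ for $k+1$.

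**Remark.3.2.** The condition $k\ge3$ is necessary. For $k=2$, where $QP_{n,2}$ is a simplex [9], put $r_i=x_i-y_{i-1,i}-y_{i,i+1}$, omitting the undefined terms. Then $PP_{n,2}$ is given by $\sum x_i=2$, $y\ge0$ and the existence of a fractional perfect $r$-matching in the complement of the path. This last condition amounts to $r\ge0$ and one Hall inequality per stable set of the complement [19]. So $O(n)$ inequalities suffice.

## 4. Relaxations with additional variables.

We compare the relaxation with a signed combination of solutions, as in [6], and use the hyperplane separation argument of S.Fiorini (see [18]). The main task is to find random cheap edges with two properties. They must be well distributed with respect to any fixed, well spread weighting, with a very small probability of failure. Yet, most of the time, no solution may cut only a few cheap edges and nothing else.

We obtain them by random dilation on a torus, an idea that P.Erdős used for sum-free sets [8]. We also use the small Fourier coefficients of random sets, as in [2].

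### 4.1. A function on the torus.

A *line* of $\mathbb Z^D$ is the set of the non-zero multiples of a primitive vector. The lines partition $\mathbb Z^D-\{0\}$.

**Lemma.4.1.** For every large enough integer $s$, there are an integer $D$, a continuous function $\Phi\ge0$ of mean 1 on $\mathbb T^D$, and a set $\Gamma=-\Gamma$ of measure at most $1/32$, such that:

i) $\sum_\chi|\hat\Phi(\chi)|\le K$, where $K=\exp(O(s\ln^2s))$;

ii) $\sum_{\chi\in\Lambda}|\hat\Phi(\chi)|\le1/s$ for every line $\Lambda$;

iii) $\Gamma$ contains every signed sum of at most $s$ points at which $\Phi>0$.

**Proof.** Put $m=s^{10}$, $D=\lceil s\log_2(2m+1)\rceil+5$ and $K=(4s)^D$. Let

$$\Psi(\theta)=\prod_{i=1}^D4s\max(0,1-4s\|\theta_i\|).$$

Its Fourier coefficients are $\hat\Psi(\chi)=\prod_i\big(\frac{\sin(\pi\chi_i/4s)}{\pi\chi_i/4s}\big)^2$, a factor being 1 when $\chi_i=0$. They lie in $[0,1]$ and their sum is $\Psi(0)=K$. For $\chi\neq0$ they are at most $2s^2/|\chi|_\infty^2$.

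Draw $\beta_1,\dots,\beta_m$ independently and uniformly in $\mathbb T^D$. For $\chi\ne0$, Hoeffding's inequality, applied to the real and imaginary parts, shows that

$$\Big|\frac1m\sum_l\mathrm e(\chi\cdot\beta_l)\Big|\le\frac1{32s^4}\qquad(3)$$

fails with probability at most $4\exp(-s^2/4096)$. Only $\exp(O(s\ln^2s))$ vectors satisfy $0<|\chi|_\infty\le8s^3$. So for large $s$ we can fix the $\beta_l$ such that (3) holds for all of them.

Let $\Phi(\theta)=\frac1m\sum_l\Psi(\theta-\beta_l)$. Point i) is immediate. A line contains at most two vectors of each norm $|\chi|_\infty$, so its sum in ii) is at most

$$\frac{16s^3}{32s^4}+\sum_{h>8s^3}\frac{4s^2}{h^2}\le\frac1s.$$

Finally let $\Gamma$ be the union of the boxes of half-side $1/4$ centred at the signed sums of at most $s$ of the $\beta_l$, repetitions being allowed. It satisfies iii), and its measure is at most $(2m+1)^s2^{-D}\le1/32$. ∎

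### 4.2. The random costs.

Let $\alpha,\beta$ be independent and uniform in $\mathbb T^D$. For each edge $p$ put

$$\nu_p=\Phi(p\alpha+\beta),\qquad c_p=\begin{cases}1/s&\text{if }\nu_p>0,\\1&\text{otherwise.}\end{cases}$$

By 2.e, the $\nu_p$ are pairwise independent and have mean 1.

**Lemma.4.2.** There is an event $B$ outside which $opt(c)\ge1$, and such that $\mathbb E[\nu_p1_B]\le1/8$ for all $p\notin\{k,n-k\}$.

**Proof.** Let $B$ be the event that $\Gamma$ contains one of the points

$$k\alpha,\qquad(n-k)\alpha,\qquad k\alpha+\beta,\qquad(n-k)\alpha+\beta.$$

For $p\notin\{k,n-k\}$, each of these is uniform and independent of $p\alpha+\beta$, by 2.e. Hence $\mathbb E[\nu_p1_B]\le4/32$.

Suppose that a solution $x$ has cost less than 1. It cuts fewer than $s$ edges, and $\nu_p>0$ on all of them. Summation by parts gives

$$\sum_p(x_p-x_{p+1})(p\alpha+\beta)=(k-nx_n)\alpha+(x_1-x_n)\beta.$$

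The left side lies in $\Gamma$. Up to sign, the right side is one of the four points. So $B$ occurs. ∎

**Lemma.4.3.** Let $w_p\ge0$ and $W>0$ be fixed, with $\sum w_p\le W$. Then

$$\Pr\Big[\sum w_p\nu_p<\sum w_p-\frac{2W}s\Big]\le\frac{K^4s^4}{4W^4}\Big(\sum w_p^2\Big)^2.$$

**Proof.** Put $f(\theta)=\sum w_p\mathrm e(p\theta)$ and, for each line $\Lambda$,

$$Y_\Lambda=\sum_{\chi\in\Lambda}|\hat\Phi(\chi)|\,|f(\chi\cdot\alpha)|.$$

Expanding $\Phi$ gives $|\sum w_p(\nu_p-1)|\le Y$, where $Y=\sum_\Lambda Y_\Lambda$.

By ii), each $Y_\Lambda$ is at most $W/s$. By i) and Parseval's identity, $\sum_\Lambda\|Y_\Lambda\|_{L^2}\le K(\sum w_p^2)^{1/2}$. The variable $Y_\Lambda$ depends only on $\chi\cdot\alpha$, for $\chi$ primitive in $\Lambda$. So the $Y_\Lambda$ are pairwise independent, by 2.e. The sum $Y'=\sum_{\Lambda\ne\Lambda'}Y_\Lambda Y_{\Lambda'}$ over ordered pairs therefore satisfies

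$$\|Y'\|_{L^2}\le\sum_{\Lambda\ne\Lambda'}\|Y_\Lambda\|_{L^2}\|Y_{\Lambda'}\|_{L^2}\le K^2\sum w_p^2.$$

If $Y>2W/s$, then $Y'\ge Y(Y-W/s)>2W^2/s^2$. Markov's inequality applied to $Y'^2$ gives the result. ∎

### 4.3. A family of solutions.

Let $n\ge72$ and $2\le k\le n/2$. For integers $1\le i\le n/4$ and $1\le j\le\lceil k/8\rceil$, put

$$p_1=i,\qquad p_2=i+j,\qquad p_3=i+3j,\qquad p_4=i+2j+k.$$

Then $1\le p_1<p_2<p_3<p_4\le n-1$. The set $U=\{p_1+1,\dots,p_2\}\cup\{p_3+1,\dots,p_4\}$ has $k$ nodes and cuts exactly these four edges, which we denote by $p_r(U)$.

Let $\mathcal F$ consist of those sets $U$ which cut neither the edge $k$ nor the edge $n-k$. For each $j$ at most 8 values of $i$ are lost, so

$$|\mathcal F|\ge\frac k8\Big(\frac n4-9\Big)\ge\frac{nk}{64}.$$

For $r\ne r'$, the values $p_r(U)$ and $p_{r'}(U)$ determine $U$. Define

$$F(U)=\sum_{r=1}^4\nu_{p_r(U)}-3,\qquad G(U)=F(U)+\frac{14}s,$$

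and write $a^-=\max(0,-a)$.

**Lemma.4.4.** For every fixed $\mathcal T\subseteq\mathcal F$, we have $\mathbb E\big(\sum_{U\in\mathcal T}G(U)\big)^-\le3K^4s^5$.

**Proof.** Let $W=|\mathcal T|>0$. Call a pair $(r,p)$ *heavy* if more than $\sqrt{sW}$ sets of $\mathcal T$ have $p_r(U)=p$. For each $r$ there are at most $\sqrt{W/s}$ heavy pairs.

Let $h(U)$ be the number of indices $r$ for which $(r,p_r(U))$ is heavy. Two such pairs determine $U$, so $\sum_{\mathcal T}\binom{h(U)}2\le6W/s$.

Let $w_p^r$ be the number of sets of $\mathcal T$ with $p_r(U)=p$ if $(r,p)$ is not heavy, and 0 otherwise. Since $4-h\ge3-\binom h2$ for $0\le h\le4$, we have

$$\sum_{r,p}w_p^r\ge3W-6W/s.$$

For each $r$ we also have $\sum_pw_p^r\le W$ and $\sum_p(w_p^r)^2\le W\sqrt{sW}$. Apply Lemma.4.3 to the four vectors $w^r$. Except with probability at most $K^4s^5/W$,

$$\sum_{\mathcal T}F(U)\ge\sum_{r,p}w_p^r\nu_p-3W\ge-14W/s,$$

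that is, $\sum_{\mathcal T}G(U)\ge0$. In all cases $\sum_{\mathcal T}G(U)\ge-3W$, and the bound follows. ∎

### 4.4. The least size.

**Theorem.4.1.** Let $n\ge72$, $2\le k\le n/2$ and $\rho\ge1$. The polytope $PP_{n,k}$ has an exact formulation of size at most $4n(k+1)$. Every relaxation with gap at most $\rho$, with any additional variables, has size at least

$$nk\,\exp\big(-C\rho\ln^2(2\rho)\big),$$

where $C$ is an absolute constant.

**Proof: sufficiency.** This is the usual dynamic programming formulation [12]. Take the states $(i,b,h)$ with $i\in N$, $b\in\{0,1\}$ and $0\le h\le k$, and the arcs from $(i,b,h)$ to $(i+1,b',h+b')$. Join a source to the states $(1,b,b)$, and the states $(n,b,k)$ to a sink.

The source-sink paths correspond to the sets $U$ of $k$ nodes, and $z(U)$ is a linear function of the arc incidence vector. So the polytope of unit flows projects onto $PP_{n,k}$. It has one inequality per arc.

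**Proof: necessity.** Let $s$ be the least integer $s\ge240\rho$ which is large enough for Lemma.4.1. Let $Q$ have size $R$ and gap at most $\rho$. For $U\in\mathcal F$ put

$$M(U)=c(\delta(U))-\frac{1-1_B}\rho.$$

We estimate $\mathbb E\sum_{\mathcal F}G(U)M(U)$ in two ways.

First, by Lemma.4.2, the function $c\cdot u-(1-1_B)/\rho$ is non-negative on $Q$. In particular $0\le M\le4$. Fix once and for all a point of $Q$ above each $z(U)$. Evaluate at these points the constant 1 and the $R$ slacks. Discard the zero functions and rescale the others, to obtain at most $R+1$ fixed functions $v_j:\mathcal F\to[0,1]$ of maximum 1.

By 2.a, $M=\sum\lambda_jv_j$ with $\lambda_j\ge0$ depending on $(\alpha,\beta)$. As $M\le4$, each $\lambda_j$ is at most 4. Writing $v_j=\int_0^11_{v_j>\tau}\,d\tau$, we obtain

$$\sum_{\mathcal F}G(U)M(U)\ge-4\sum_j\int_0^1\Big(\sum_{U:\,v_j(U)>\tau}G(U)\Big)^-d\tau.$$

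Lemma.4.4 then gives

$$\mathbb E\sum_{\mathcal F}G(U)M(U)\ge-12(R+1)K^4s^5.\qquad(4)$$

Next, fix $U\in\mathcal F$ and $p\in\delta(U)$. By pairwise independence,

$$\mathbb E[F(U)c_p]=\mathbb E[\nu_pc_p]+3\,\mathbb Ec_p-3\,\mathbb Ec_p=1/s.$$

Moreover $\mathbb EF(U)=1$, and $\mathbb E[F(U)1_B]\le4/8$ by Lemma.4.2. Therefore

$$\mathbb E[G(U)M(U)]\le\frac4s-\frac1{2\rho}+\frac{56}s\le-\frac1{4\rho}.\qquad(5)$$

From (4) and (5), $R+1\ge|\mathcal F|/(48\rho K^4s^5)$. Also $R\ge1$, because $u_1$ is non-negative and non-constant on $Q$. Since $|\mathcal F|\ge nk/64$ and $s=O(\rho)$, the theorem follows. ∎

**Consequence.4.1.** For every fixed $\rho$, the least size is $\Theta(nk)$. For the equicut problem, this is the order of the number of variables of the model with all pairs. The size is still at least $n^{1-o(1)}k$ when $\rho=o(\ln n/(\ln\ln n)^2)$.

## 5. Connection with some related polytopes.

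### 5.1. Connection with the polytope $QP_{n,k}$.

The model of [9] uses all the variables $y_{ij}$, with the equations

$$\sum_ix_i=k,\qquad\sum_{j\ne i}y_{ij}=(k-1)x_i\quad(i\in N).\qquad(6)$$

A *Boros-Hammer inequality* [4] is the linearization of $\ell(x)(\ell(x)-1)\ge0$, where $\ell$ is affine with integer coefficients. The clique, cut, generalized cut and hypermetric inequalities of [9] are all of this form.

**Theorem.5.1.** There is an absolute $\varepsilon>0$ with the following property. For every large enough $n=2k$, there are costs $c_p\in\{0,1\}$ on the path with $opt(c)\ge1$, and a point $(x,y)$ with $c\cdot u=0$ which satisfies:

i) the equations (6);

ii) every valid inequality of $QP_{n,k}$ whose variables involve at most $\varepsilon n$ nodes;

iii) every Boros-Hammer inequality.

**Proof.** We first fix an integer $m$, a prime $q$ with $2^m<q<2^{m+1}$, and $a_1,\dots,a_m\in\{1,\dots,q\}$, such that

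$$\sum_i\|ta_i/q\|^2\ge1\quad\text{for every integer }t\not\equiv0\pmod q.\qquad(7)$$

Draw the $a_i$ independently and uniformly. If (7) fails for $t$, then $\|ta_i/q\|<\sqrt{2/m}$ for at least $m/2$ indices. For large $m$, the total probability of failure is thus at most $q\,2^m(3/\sqrt m)^{m/2}<1$. So the $a_i$ exist. As $2^m<q$, some residue $r$ modulo $q$ is not a subset sum of the $a_i$.

Let $M=\lfloor n/(4q)\rfloor$, and choose $k'\equiv r\pmod q$ with $|k'-qM/2|\le q$. Divide the path into the following pieces:

- one piece $H$ of $k-k'$ nodes;
- $m$ pieces of sizes $a_1,\dots,a_m$;
- $M$ pieces of size $q$;
- one remaining piece $H'$.

Give the cost 1 to the edges inside a piece and the cost 0 to the others. For large $n$ we have $|H|+|H'|>k$. In a bipartition of cost zero, the side containing $H$ would then take exactly $k'$ nodes from the middle pieces. This is impossible modulo $q$, so $opt(c)\ge1$.

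We now define the point. Give the value 1 to the nodes of $H$ and the value 0 to those of $H'$. Give independent uniform bits $\zeta_i$ to the $m$ special pieces, and formal 0-1 variables $\xi_j$ to the $M$ pieces of size $q$. Put $J=(k'-\sum a_i\zeta_i)/q$. For large $n$ we always have $M/3\le J\le2M/3$. Given $\zeta$, we use the knapsack moments of D.Grigoriev [10]:

$$E_\zeta[\xi_j]=E_\zeta[\xi_j^2]=\frac JM,\qquad E_\zeta[\xi_j\xi_{j'}]=\frac{J(J-1)}{M(M-1)}\quad(j\ne j').$$

Let $E$ be the average over $\zeta$ of these linear functionals. Let $(x,y)$ consist of the first and second moments of the node values under $E$. The nodes of a piece have the same value, so $c\cdot u=0$.

*Point i).* The node values sum to $k+q(\sum\xi_j-J)$. A direct computation gives

$$E_\zeta\Big[\Big(\sum\xi_j-J\Big)f\Big]=0\quad\text{for every affine }f.\qquad(8)$$

This implies (6).

*Point ii).* A set $V$ of at most $M/3$ nodes meets $v\le M/3$ of the pieces carrying a variable $\xi_j$. Write $(a)_i=a(a-1)\cdots(a-i+1)$. To each assignment of these $v$ variables with $i$ ones, give the weight $(J)_i(M-J)_{v-i}/(M)_v$, which is non-negative.

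These weights sum to 1 and have the moments $E_\zeta$. Indeed, these are polynomial identities in $J$ of degree at most $M$, and sampling without replacement proves them for $J=0,\dots,M$. So the restriction of $(x,y)$ to $V$ is a convex combination of binary points. Each of them extends to a vertex of $QP_{n,k}$, since $|V|\le k$. We can take $\varepsilon=1/(13q)$.

*Point iii).* Write $\ell=b_0+\sum b_i\zeta_i+\sum b'_j\xi_j$, with integer coefficients. We have $E[\ell(\ell-1)]\ge E[\ell^2]-E[\ell]^2-1/4$, so a variance of at least $1/4$ suffices. This variance is the variance of $E_\zeta[\ell]$ plus the mean of the conditional variance

$$E_\zeta[\ell^2]-E_\zeta[\ell]^2=\frac{J(M-J)}{M^2(M-1)}\sum_{j<j'}(b'_j-b'_{j'})^2.$$

Suppose first that $b'$ is neither constant nor a constant plus or minus a unit vector. Then the last sum is at least $2(M-2)$. The conditional variance is at least $\frac49\cdot\frac{M-2}M\ge\frac14$.

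Otherwise $\sum b'_j\xi_j=t\sum\xi_j+\gamma\xi_{j_0}$, with $t$ an integer and $\gamma\in\{-1,0,1\}$. By (8) we may replace $\ell$ by $\ell_0+\gamma\xi_{j_0}$, where

$$\ell_0=b_0+tk'/q+\sum_i(b_i-ta_i/q)\zeta_i.$$

Here $\xi_{j_0}$ can be viewed as a true random bit, of conditional mean $J/M$. If $q$ divides $t$, the new $\ell$ takes integer values, and the inequality holds.

If $q$ does not divide $t$, then (7) shows that $\ell_0$ has standard deviation at least $1/2$. This settles $\gamma=0$. For $\gamma=\pm1$, note that $J/M$ has standard deviation at most $1/6$, and that $\xi_{j_0}$ has conditional variance at least $2/9$. The variance is then at least $(\frac12-\frac16)^2+\frac29>\frac14$. ∎

**Remark.5.1.** The constant $\varepsilon$ given by this proof is extremely small. The theorem is asymptotic and says nothing about the sizes tested in [9].

### 5.2. Connection with grid graphs.

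Suppose that a graph has a Hamiltonian path. Give the cost 0 to its other edges and regard their variables as additional. Then Theorem.5.1 and the lower bound of Theorem.4.1 hold for the bipartition problem on this graph. This covers planar and toroidal grids.

The nodes of such a grid with $h$ rows can be ordered so that the ends of each edge are at most $2h$ positions apart. Storing the last $2h$ values of $x$ in the states of the dynamic program gives an exact formulation of size $O(4^hnk)$. For fixed $h$ and $\rho$, the least size with gap at most $\rho$ is therefore $\Theta(nk)$. Theorem.3.1 is proved for the path only.

## 6. Conclusion.

For the bipartition of a path, we have determined the order of the exponent of the least size with a finite gap in the initial variables. It depends on the arithmetic of $k$. With additional variables, accepting a constant gap saves at most a constant factor over dynamic programming. These bounds concern one system of inequalities serving all costs, and do not limit the speed of a cutting plane algorithm on a given objective.

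Two questions remain open: whether the equicut problem on a path has a linear relaxation of size $n^{2-\Omega(1)}$ with a polylogarithmic gap, and whether Theorem.4.1 extends to semidefinite relaxations.

## References.

[1] N.Alon, G.Freiman: *On sums of subsets of a set of integers*. Combinatorica 8 (1988) 297-306.

[2] N.Alon, Y.Roichman: *Random Cayley graphs and expanders*. Random Structures and Algorithms 5 (1994) 271-284.

[3] W.Ben-Ameur: *Proximity guarantees of a lift-and-project approach for the cardinality-constrained Boolean quadric polytope*. Operations Research Letters 57 (2024) 107166.

[4] E.Boros, P.L.Hammer: *Cut polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions*. Mathematics of Operations Research 18 (1993) 245-253.

[5] G.Braun, S.Fiorini, S.Pokutta, D.Steurer: *Approximation limits of linear programs (beyond hierarchies)*. Mathematics of Operations Research 40 (2015) 756-772.

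[6] S.O.Chan, J.R.Lee, P.Raghavendra, D.Steurer: *Approximate constraint satisfaction requires large LP relaxations*. Journal of the ACM 63 (2016).

[7] T.M.Cover, J.A.Thomas: *Elements of information theory*. Second edition, Wiley (2006).

[8] P.Erdős: *Extremal problems in number theory*. Proceedings of Symposia in Pure Mathematics 8 (1965) 181-189.

[9] A.Faye, Q.Trinh: *Polyhedral results for a constrained quadratic 0-1 problem*. CEDRIC, Institut d'Informatique d'Entreprise, Evry.

[10] D.Grigoriev: *Complexity of Positivstellensatz proofs for the knapsack*. Computational Complexity 10 (2001) 139-154.

[11] V.Kaibel, S.Weltge: *Lower bounds on the sizes of integer programs without additional variables*. Mathematical Programming 154 (2015) 407-425.

[12] R.K.Martin, R.L.Rardin, B.A.Campbell: *Polyhedral characterization of discrete dynamic programming*. Operations Research 38 (1990) 127-138.

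[13] A.Mehrotra: *Cardinality constrained Boolean quadratic polytope*. Discrete Applied Mathematics 79 (1997) 137-154.

[14] M.Nair: *On Chebyshev-type inequalities for primes*. American Mathematical Monthly 89 (1982) 126-129.

[15] M.Padberg: *The Boolean quadric polytope: some characteristics, facets and relatives*. Mathematical Programming 45 (1989) 139-172.

[16] N.Pelleriti, S.Pokutta: *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*. arXiv:2612.35578 (2026).

[17] N.Pelleriti, S.Pokutta: *A near-cubic lower bound on the extension complexity of the spanning tree polytope*. arXiv:2612.14834 (2026).

[18] T.Rothvoß: *The matching polytope has exponential extension complexity*. Journal of the ACM 64 (2017).

[19] A.Schrijver: *Combinatorial optimization: polyhedra and efficiency*. Springer (2003).

[20] M.Yannakakis: *Expressing combinatorial optimization problems by linear programs*. Journal of Computer and System Sciences 43 (1991) 441-466.
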